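# Sharp convergence thresholds for the OFR conjugate gradient method in online training of a Gaussian linear model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The OFR conjugate gradient method has a parameter $\mu>1$ that forces sufficient descent under every line search, and it has been used to fit a neural network to one example. We ask what it does when each iteration sees a new batch of examples. We study noise-free linear regression with $n$ weights, standard Gaussian inputs, batch size $b=o(n)$ and $\mu\ge2$, with exact line search on each batch. As $n\to\infty$, there is a sharp threshold for $\mu$. Below it the iterates diverge exponentially almost surely, and above it they converge exponentially almost surely. The threshold is $(2/\pi)^{3/2}\sqrt n\ln n$ for $b=1$, a constant multiple of $\sqrt n$ for fixed $b\ge2$ and for $1\ll b\ll\sqrt n$, and $(3-\sqrt3)\,n/b$ for $\sqrt n\ll b\ll n$. For $b\asymp\sqrt n$ we determine only its order. For $b=1$, the order $\sqrt n\ln n$ persists under every strong Wolfe line search.

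**Keywords:** conjugate gradient methods; sufficient descent property; stochastic line search; online training; Lyapunov exponent

**Mathematics Subject Classification:** 65K05, 90C15, 90C30

## 1. Introduction

Conjugate gradient (CG) methods need little storage, which makes them attractive for training large models. They generate the iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.1}$$

where $g_k$ is the current gradient and $\alpha_k$ comes from a line search. Yousif, Saleh and Almaymuni [1] introduced the coefficient

$$\beta_k^{OFR}=\frac{\|g_k\|^2}{\mu|g_k^\top d_{k-1}|+\|g_{k-1}\|\,\|d_{k-1}\|},\qquad \mu>1.\tag{1.2}$$

A denominator term like the first one was used earlier by Wei, Li and Qi [2]. It gives, for any step lengths,

$$g_k^\top d_k\le-(1-1/\mu)\|g_k\|^2.\tag{1.3}$$

In [1], global convergence is proved under Wolfe line searches, the numerical comparison uses $\mu=2$, and two-layer networks are fitted to a single example. No rule for choosing $\mu$ is given. On a fixed objective with exact line search, $\mu$ has no effect at all, because $g_k^\top d_{k-1}=0$.

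In ordinary training, the examples change at every iteration. Then $g_k^\top d_{k-1}$ no longer vanishes, while (1.3) still holds for the current batch. This raises our question: *for which $\mu$ does the method learn from a stream of examples?*

Stochastic gradient descent with line search converges linearly on strongly convex problems whose data can be fitted exactly [3]. For linear equations taken one at a time, with exact steps, it is the randomized Kaczmarz method [4]. Lapucci and Pucci [5,6] treated momentum and CG-type directions. They pointed out that descent for the current batch does not by itself guarantee convergence, and they gave sufficient conditions. One of these is $\|d_k\|\le C\|g_k\|$, which (1.2) does not ensure. Zeng et al. [7] obtained a convergent stochastic CG method for linear systems by choosing both parameters to minimize the error. Exact high-dimensional dynamics are known for prescribed momentum parameters [8,9]. In particular, fixed momentum gives no gain with small batches [8].

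To our knowledge, no sharp stability boundary has been found for a nonlinear CG formula with line searches on fresh batches. The mean-square approach does not apply here, since for $b=1$ the mean square error can be infinite after two steps (Remark 4.3).

We work with noise-free Gaussian linear regression and $\mu\ge2$. Our aims are:

1. to find the threshold for batch size $b=1$, exactly for exact line search and up to constants for every strong Wolfe line search;
2. to find the threshold for exact line search and $2\le b=o(n)$, exactly except when $b\asymp\sqrt n$;
3. to deduce that, in this model, no fixed $\mu\ge2$ works in high dimension unless the batch size is proportional to the dimension.

Section 2 describes the algorithm and one of its steps. Section 3 determines the rates of growth and decay. Section 4 turns them into a rule for choosing $\mu$, and Section 5 concludes.

## 2. Method and algorithm

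At iteration $k$ we receive $b$ inputs, the rows of $A_k\in\mathbb R^{b\times n}$, together with their targets $A_kx^*$. The batch loss is

$$f_k(x)=\tfrac12\|A_k(x-x^*)\|^2 .$$

**Algorithm 2.1:** Online OFR.

1. Choose $x_0$ and $\mu$, and set $k=0$.
2. Draw $A_k$ and compute $g_k=\nabla f_k(x_k)$.
3. Compute $d_k$ from (1.1) and (1.2).
4. Find $\alpha_k$ by a line search on $f_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.
5. Increase $k$ by one and go to Step 2.

**Assumption 2.1.**

(1) All entries of all $A_k$ are independent $N(0,1)$ variables, $x_0\ne x^*$, and $\mu\ge2$.

(2) If $b\ge2$, the line search is exact. If $b=1$, then $\alpha_k$ is any measurable function of $A_0,\dots,A_k$ satisfying the strong Wolfe curvature condition
$$|\nabla f_k(x_{k+1})^\top d_k|\le\sigma|g_k^\top d_k|,$$
with a fixed $\sigma\in[0,1)$. The case $\sigma=0$ is exact line search.

Put $e_k=x_k-x^*$ and

$$\lambda^-=\liminf_{k\to\infty}\frac{n}{bk}\ln\|e_k\|^2,\qquad \lambda^+=\limsup_{k\to\infty}\frac{n}{bk}\ln\|e_k\|^2 .$$

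Thus $\lambda^+<0$ means exponential convergence and $\lambda^->0$ means exponential divergence. All statements about $\lambda^\pm$ hold almost surely. We also write

$$\varepsilon=\sqrt{b/n},\qquad m=\mu/\sqrt n,\qquad \ell=\mu b/n .$$

Let $\mathcal F_k$ be generated by $A_0,\dots,A_{k-1}$. We omit the index $k$ when possible, and a hat denotes normalization to unit length. The following quantities are $\mathcal F_k$-measurable:

$$u=\hat d_{k-1},\qquad \psi=\hat e^\top u,\qquad y=\psi/\varepsilon,\qquad \Gamma=\sqrt{bn}\,\|e_k\|/\|g_{k-1}\| .$$

The proof of Theorem 3.1 shows that $e_k\neq0$ and $|\psi_k|<1$ almost surely. For the new batch, set

$$\xi=\frac{\|A\hat e\|}{\sqrt b},\qquad v=\frac{A\hat e}{\|A\hat e\|},\qquad a=A^\top v,\qquad \nu=\frac{\|a\|}{\sqrt n},\qquad B=A-va^\top .$$

Let $e'$ be the unit vector along $u-\psi\hat e$. Then $a=\sqrt b\,\xi\hat e+\eta e'+z$ with $z\perp\hat e,u$. Put $\varrho=\|z\|$. By Gaussian rotation invariance,

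$$b\xi^2\sim\chi^2_b,\qquad \eta\sim N(0,1),\qquad \varrho^2\sim\chi^2_{n-2}$$

are independent of each other and of $\mathcal F_k$. For any vector $w$ determined by $\mathcal F_k$ and $a$, we have $\|Aw\|^2=(a^\top w)^2+\|Bw\|^2$. Given $\mathcal F_k$ and $a$, the term $\|Bw\|^2$ is stochastically at most $\|w\|^2\chi^2_{b-1}$.

The coordinates of $a$ along $u$ and normal to $u$, in the plane of $\hat e$ and $u$, are

$$\zeta=\sqrt b\,\xi\psi+\eta\sqrt{1-\psi^2},\qquad \zeta'=\sqrt b\,\xi\sqrt{1-\psi^2}-\eta\psi .$$

If $b=1$, then $a=\pm A^\top$. In that case $|\zeta|$ and $|\zeta'|$ are independent half-normal variables, independent of $\mathcal F_k$. Finally, put

$$h=\hat a^\top\hat e=\varepsilon\xi/\nu,\qquad c=\hat a^\top u=\zeta/(\sqrt n\,\nu).$$

**Lemma 2.1.** Under Assumption 2.1, $d_k=\|g_k\|w$ and $e_{k+1}=\|e_k\|(\hat e+sw)$, where

$$w=-\hat a+tu,\qquad \frac1t=\mu|c|+\frac1{\xi\nu\Gamma},\qquad s=\frac{\omega h}{1-tc}.\tag{2.1}$$

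Here $|\omega-1|\le\sigma$ if $b=1$, and $1/\omega=1+\|Bw\|^2/\big(\|a\|^2(1-tc)^2\big)$ if $b\ge2$. With $D=\|w\|$, $q=t/D$ and $R=\|e_{k+1}\|^2/\|e_k\|^2$,

$$R=1+2s(t\psi-h)+s^2D^2,\qquad \sqrt R\,\psi_{k+1}=\frac{t\psi-h}{D}+sD,\qquad \Gamma_{k+1}=\frac{\sqrt R}{\xi\nu}.\tag{2.2}$$

Moreover, $|tc|\le1/\mu$, $\ \frac12\le D\le1+t$, $\ q\le1$ and $0<s\le4h$.

*Proof.* We have $g_k=\sqrt b\,\xi\|e_k\|a$. Substituting this in (1.2) gives $w$ and $t$, and hence $|tc|\le1/\mu\le\frac12$. Since $a^\top w=-\|a\|(1-tc)$, minimizing $\|A(\hat e+sw)\|$ over $s$ gives the stated exact step. On a parabola, the curvature condition says that the step is $\omega$ times the exact step, with $|\omega-1|\le\sigma$.

The identities (2.2) follow by taking inner products. The remaining bounds follow from $D^2=1+t^2-2tc$, $D\ge1-tc$ and $\omega<2$. ❐

The quantity that measures a long step is

$$Z=\frac{ht}{\varepsilon}=\frac{\xi}{m|\zeta|+1/(\xi\Gamma)},\qquad \tilde Z=\min\{Z,1/\varepsilon\}.\tag{2.3}$$

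## 3. The convergence analysis

We begin with a bound valid for all CG coefficients. Its proof supplies the inequality behind our divergence results.

**Theorem 3.1.** Let $n\ge7$ and let the data be as in Assumption 2.1(1). For any real $\alpha_k,\beta_k$ in (1.1) that are functions of $A_0,\dots,A_k$, we have $\lambda^-\ge-n/(n-4)$.

*Proof.* Let $V_k=\|e_k\|^2(1-\psi_k^2)$. This is the squared distance from $x^*$ to the line searched at step $k-1$, and $V_1>0$ almost surely.

The direction $d_k$ lies in the plane $\Pi=\operatorname{span}\{u,a\}$. The squared distance from $\hat e$ to $\Pi$ is $(1-\psi^2)\varrho^2/(\varrho^2+\zeta'^2)$. Let $W$ be the component of $\hat e$ along a unit vector of $\Pi$ normal to $d_k$. Then

$$\frac{V_{k+1}}{V_k}=\frac{\varrho^2}{\varrho^2+\zeta'^2}+\frac{W^2}{1-\psi^2}\ge\frac{1+W^2}{1+\zeta'^2/\varrho^2}.$$

Hence all $V_k$ are positive, and

$$\ln\frac{V_{k+1}}{V_k}\ge-\frac{\zeta'^2}{\varrho^2}+\ln(1+W^2).\tag{3.1}$$

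The variables $\zeta'^2/\varrho^2$ have bounded second moments, and

$$E(\zeta'^2/\varrho^2\mid\mathcal F_k)=\frac{b(1-\psi^2)+\psi^2}{n-4}\le\frac b{n-4}.$$

Since $\|e_k\|^2\ge V_k$, the strong law for martingales gives the result. ❐

From now on, Assumption 2.1 is in force. A unit normal to $w$ in $\Pi$ is $\big((1-tc)u+(t-c)\hat a\big)/\big(D\sqrt{1-c^2}\big)$, so

$$W=\frac{\psi(1-tc)+h(t-c)}{D\sqrt{1-c^2}}.\tag{3.2}$$

By a *run* we mean the iteration of Lemma 2.1, started at time $0$ from any state with $|\psi_0|<1$ and $\Gamma_0>0$, with any step rule allowed by Assumption 2.1. We assume that $b/n$ is below a small absolute constant. Constants $C$ do not depend on $n$, $b$, $\mu$ or the run, and all $o(1)$ terms are uniform over runs.

**Lemma 3.2.** The following hold conditionally on $\mathcal F_k$.

(i) If $b=1$, then $P(\Gamma_{k+1}>S)\le C/S$ for all $S>0$. If $n,\mu\to\infty$, we may take $C=\sqrt{2/\pi}+o(1)$.

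(ii) If $b\ge2$, then $E\Gamma_{k+1}^{3/2}\le C$. If $b\ge3$, then $E\Gamma_{k+1}^{9/4}\le C$.

*Proof.* (i) Use $\sqrt R\le1+4h+4ht$, $h=\xi/\|a\|$, $t\le\|a\|/(\mu|\zeta|)$ and $\|a\|\ge\varrho$. This gives

$$\Gamma_{k+1}\le\frac{\sqrt n}{\varrho}\Big(\frac1\xi+\frac4\varrho+\frac4{\mu|\zeta|}\Big).$$

Split $S$ among the three terms in the proportions $1-2\delta,\delta,\delta$. The densities of $\xi$ and $|\zeta|$ are at most $\sqrt{2/\pi}$, and both variables are independent of $\varrho$. Using Markov's inequality for the middle term, we get

$$S\,P(\Gamma_{k+1}>S)\le\frac{\sqrt{2/\pi}\,E(\sqrt n/\varrho)}{1-2\delta}+\frac C\delta\big(n^{-1/2}+\mu^{-1}\big).$$

This proves (i).

(ii) Exact line search gives $\|A(sw)\|\le\|A\hat e\|=\sqrt b\,\xi$ and $s\le2h$. Thus
$$st\|Au\|\le\sqrt b\,\xi\big(1+2\|A\hat a\|/\|a\|\big).$$
Since $\sqrt R\le3+st$,

$$\Gamma_{k+1}\le\frac1\nu\Big(\frac3\xi+\frac{1+2\|A\hat a\|/\|a\|}{\xi'}\Big),$$

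where $\xi'=\|Au\|/\sqrt b$ has the law of $\xi$. The factors $1/\nu$ and $\|A\hat a\|/\|a\|=(1+\|B\hat a\|^2/\|a\|^2)^{1/2}$ have bounded moments of any fixed order for large $n$. Also, $E\xi^{-7/4}\le C$ for $b\ge2$, and $E\xi^{-5/2}\le C$ for $b\ge3$. Hölder's inequality finishes the proof. ❐

The next lemma shows that a run forgets its initial state.

**Lemma 3.3.** For $p\in\{\frac12,2,\frac94\}$ and $k\ge n/2$,

$$E|y_k|^p\le C\Big(1+\sup_{j\ge1}E\tilde Z_j^{\,p}\Big).$$

In particular, $E|y_k|^{1/2}\le C$.

*Proof.* Since $\|\hat e_{k+1}-\hat e_k\|\le2sD$, we have $|\psi_{k+1}|\le q|\psi|+10h(1+t)$. Also $|\psi_{k+1}|\le1$. Hence

$$|y_{k+1}|\le q_k|y_k|+X_k,\qquad X=10(\xi/\nu+\tilde Z).\tag{3.3}$$

By Lemma 3.2 and $t\le\xi\nu\Gamma$, there is an absolute $T$ with $P(t_{k+1}>T\mid\mathcal F_k)\le\frac14$. Further, $E(c_{k+1}^2\mid\mathcal F_k)\le(b+1)/(n+b-1)$. So $P(|c_{k+1}|>1/(4T)\mid\mathcal F_k)\le\frac14$ when $b/n$ is small. Outside these two events, $q_{k+1}^2\le T^2/(T^2+\frac12)$.

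Thus $E(q_{k+1}^p\mid\mathcal F_k)\le\rho$ for an absolute $\rho<1$. Applying this to every second factor gives

$$E\big(q_{j+1}^p\cdots q_{k-1}^p\mid\mathcal F_{j+1}\big)\le\rho^{\lfloor(k-1-j)/2\rfloor}.$$

Now iterate (3.3) from $|y_1|\le\sqrt n$, noting that $X_j$ is $\mathcal F_{j+1}$-measurable. Sum the resulting geometric series, using Minkowski's inequality for $p>1$ and subadditivity for $p=\frac12$. The last assertion follows from $Z\le\xi^2\Gamma$ and Lemma 3.2. ❐

**Lemma 3.4.** Let $L_k=\max\{\ln R_k,-1\}$, so that $\ln R_k\le L_k\le R_k-1$. Define, over all runs,

$$\overline\Lambda=\sup\frac{E(L_{n-1}+L_n)}{2\varepsilon^2},\qquad \underline\Lambda=\inf\frac{E\ln(1+W_n^2)}{\varepsilon^2}.$$

Then $\underline\Lambda-\frac n{n-4}\le\lambda^-\le\lambda^+\le\overline\Lambda$.

*Proof.* Let $Y_k$ be either $(L_{k-1}+L_k)/2$ or $\ln(1+W_k^2)$. Its second moments are bounded, by (2.2), Lemma 3.2 and $|W|\le1$. Along each residue class modulo $n+1$, the variables $Y_k-E(Y_k\mid\mathcal F_{k-n})$ are martingale differences. So their averages tend to zero almost surely.

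Given $\mathcal F_{k-n}$, the later iterates form a run. The upper bound now follows by summing $\ln R_k$. The lower bound follows by summing (3.1), as in Theorem 3.1. ❐

### 3.1. One example per iteration

**Theorem 3.5.** Let $b=1$, $K=(2/\pi)^{3/2}$, $n\to\infty$ and $\mu/(\sqrt n\ln n)\to\gamma\in[0,\infty]$. Then

$$-1+(1-\sigma)^2\frac K\gamma\le\liminf_n\lambda^-\le\limsup_n\lambda^+\le-1+\sigma^2+(1+\sigma)^2\frac K\gamma .$$

*Proof. Upper bound.* We may assume $\gamma>0$, so that $m\to\infty$ and $\ln n/m$ is bounded.

Since $\xi\le|\zeta|+|\zeta'|$, (2.3) gives $Z\le(1+|\zeta'/\zeta|)/m$. Therefore

$$P(Z_k>T\mid\mathcal F_k)\le\frac C{mT}.\tag{3.4}$$

Now let $T\ge1$ and $k\ge1$. The event $Z>T$ means $m|\zeta|<\xi/T-1/(\xi\Gamma)$. It implies $m|\zeta|<\xi$, and hence $\xi\le U:=|\zeta'|\,m/(m-1)$. The variables $|\zeta|$, $U$ and $\Gamma$ are independent, so

$$P(Z>T)\le\frac{\sqrt{2/\pi}}m\,E\Big(\frac UT-\frac1{U\Gamma}\Big)_+ .$$

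For fixed $U$, Lemma 3.2(i) bounds the expectation by

$$\int_0^{U/T}P\Big(\Gamma>\frac1{Ur}\Big)dr\le\big(\sqrt{2/\pi}+o(1)\big)\frac{U^3}{2T^2}.$$

As $EU^3\to2\sqrt{2/\pi}$, we obtain

$$P(Z_k>T)\le\frac{K+o(1)}{mT^2},\qquad T\ge1.\tag{3.5}$$

Integrating (3.4) and (3.5) gives

$$E\tilde Z^2\le K\frac{\ln n}m+o(1),\qquad E\tilde Z=o(1),\qquad \bar Z:=E(\tilde Z\mid\mathcal F_k)\le\frac{C(1+\ln\mu)}m=O(1).$$

Hence $E\bar Z^2\to0$. Lemma 3.3 shows that $Ey_k^2=O(1)$ for $k=n-1,n$. For these $k$, the Cauchy–Schwarz inequality gives $E|y|\tilde Z=E|y|\bar Z\to0$.

When $Z\le\sqrt n$, use $L\le R-1$, (2.2), $|tc|\le1/\mu$ and $\omega(2-\omega)\ge1-\sigma^2$. When $Z>\sqrt n$, use $\sqrt R\le9Z/\sqrt n$ and $h\le1$. Together these give

$$nL\le-(1-\sigma^2-o(1))\,nh^2+\big((1+\sigma)^2+o(1)\big)\tilde Z^2+8|y|\tilde Z+Cn\ln\Big(\frac{9Z}{\sqrt n}\Big)\mathbf 1_{\{Z>\sqrt n\}}.$$

Here $E\,nh^2=1$, and the last term has expectation $O(1/m)$ by (3.5). Lemma 3.4 gives the upper bound.

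*Lower bound.* By Theorem 3.1, we may assume $\gamma<\infty$. Passing to a subsequence, we may also assume that $m$ is bounded or tends to infinity. Put $\bar m=\max\{m,1\}$ and fix $\delta\in(0,\frac18)$. Write $1,2,3$ for the times $n-2,n-1,n$.

We consider the event that a very small residual is followed by an input almost orthogonal to the old direction. Precisely, we require:

- $|y_1|\le\ln n$, $\ \Gamma_1\le\ln n$, and $|\varrho_i/\sqrt n-1|\le n^{-1/4}$ for $i=1,2,3$;
- $n^{\delta-1/2}\le\xi_1\le n^{-\delta}$ and $|\eta_1|\le1/\delta$;
- $\delta\le\xi_2\le1/\delta$ and $\bar m|\zeta_2|\le n^{-\delta}$;
- $\xi_3\le1/\delta$ and $\delta\le|\eta_3|\le1/\delta$.

The first line has probability $1-o(1)$, by Lemmas 3.2 and 3.3 and concentration of $\varrho$. The following estimates hold uniformly on the event, for fixed $\delta$.

At time 1, $\nu_1=1+o(1)$ and $t_1\le\xi_1\nu_1\Gamma_1=o(1)$. Hence $R_1=1+o(1)$ and $\Gamma_2=(1+o(1))/\xi_1$. By (3.3), $|y_2|\le2\ln n$.

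At time 2, $\eta_2=o(1)$ and $\nu_2=1+o(1)$, so

$$t_2=\frac{1+o(1)}{m|\zeta_2|+\xi_1/\xi_2}.$$

This lies between constant multiples of $n^\delta$ and $n^{1/2-\delta}$. Thus $t_2c_2$ and $h_2t_2$ are $o(1)$, and $R_2=1+o(1)$. Since $\ln n=o(t_2)$, (2.2) gives

$$y_3\ge(1-\sigma-o(1))\,\xi_2t_2,\qquad \psi_3=o(1),\qquad \Gamma_3=(1+o(1))/\xi_2 .$$

At time 3, $\zeta_3=\eta_3+o(1)$. So $t_3\le(1+o(1))\theta$, where $\theta=1/(m\delta+\delta^2)$. By (3.2), $W_3=o(1)$ and

$$n\ln(1+W_3^2)\ge(1-o(1))\frac{(1-\sigma)^2}{1+\theta^2}\cdot\frac{\xi_2^2}{(\bar m|\zeta_2|+\xi_1/\xi_2)^2}.\tag{3.6}$$

On the required ranges, the density of $\xi_1$ is $\sqrt{2/\pi}\,(1+o(1))$. So is the conditional density of $|\zeta_2|$ given $\mathcal F_2$ and $\xi_2$. Substitute $r=\xi_1/\xi_2$ and $r'=\bar m|\zeta_2|$. The last fraction in (3.6) then integrates to $1+o(1)$ times

$$\frac{2\xi_2^3}{\pi\bar m}\int_{n^{\delta-1/2}/\xi_2}^{n^{-\delta}/\xi_2}\int_0^{n^{-\delta}}\frac{dr'\,dr}{(r+r')^2}=\frac{2\xi_2^3}{\pi\bar m}\Big(\big(\tfrac12-2\delta\big)\ln n+O(1)\Big).$$

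The conditions on $\eta_1,\xi_3,\eta_3$ contribute a factor $p_\delta>0$, which tends to $1$ as $\delta\to0$. Consequently,

$$\underline\Lambda\ge(1-o(1))\frac{(1-\sigma)^2p_\delta}{1+\theta^2}\cdot\frac{1-4\delta}{\pi}\,E\big(\xi^3;\ \delta\le\xi\le1/\delta\big)\frac{\ln n}{\bar m}.$$

If $m$ is bounded, the right side tends to infinity. If $m\to\infty$, then $\theta\to0$. In that case let $n\to\infty$ and then $\delta\to0$, using $E\xi^3/\pi=K$. Lemma 3.4 completes the proof. ❐

### 3.2. Several examples per iteration

For $b\ge2$ the limiting step has a finite second moment when $m>0$, and we can pass to a limiting recursion. Below, $o_P(1)$ denotes a term that tends to zero in probability.

**Lemma 3.6.** Let $n\to\infty$, $b/n\to0$ and $b\to b_*\in\{2,3,\dots,\infty\}$. Every sequence of runs has a subsequence along which the variables $(\xi,\eta,t,y)_{n+j}$, $j\le0$, converge jointly in law. Denote the limits by $(\xi_j,\eta_j,t_j,y_j)$, and put

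$$q_j=\frac{t_j}{\sqrt{1+t_j^2}},\qquad G_j=\xi_j^2t_j^2+2\xi_jt_jy_j .$$

Then $0\le t_j\le\xi_j/\xi_{j-1}$, and

$$y_{j+1}=q_j(y_j+\xi_jt_j),\qquad y_j=\sum_{i<j}\xi_it_i\,q_i\cdots q_{j-1}\ge0.\tag{3.7}$$

Along the subsequence,

$$\liminf\varepsilon^{-2}E\ln(1+W_n^2)\ge E\frac{(y_0+\xi_0t_0)^2}{1+t_0^2}.\tag{3.8}$$

If $b_*\ge3$ or $\liminf m>0$, then also

$$\limsup\varepsilon^{-2}EL_{n+j}\le EG_j-1<\infty.\tag{3.9}$$

*Proof.* At each time $k=n+j$, the variables $\xi,1/\xi,t,y$ are tight by Lemmas 3.2 and 3.3. In probability, $\nu\to1$ and $c,h,\psi\to0$. Lemma 2.1 then gives $\omega\to1$ and $R\to1$, together with

$$\frac1{t_k}=\frac1{\nu_k}\Big|\ell\,\xi_ky_k+m\,\eta_k\sqrt{1-\psi_k^2}\Big|+\frac{\xi_{k-1}}{\xi_k}+o_P(1).\tag{3.10}$$

From (2.2) and (3.2), up to $o_P(1)$ terms,

$$y_{k+1}=\frac{t(y+\xi t)}{\sqrt{1+t^2}},\qquad \frac W\varepsilon=\frac{y+\xi t}{\sqrt{1+t^2}},\qquad \frac{R-1}{\varepsilon^2}=\xi^2t^2+2\xi ty-\xi^2 .$$

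A diagonal argument gives the subsequence, the bound on $t_j$, and the recursion in (3.7). Fatou's lemma gives (3.8).

The limits satisfy $\sup_jE|y_j|^{1/2}<\infty$ and $q_i\le\xi_i/(\xi_i^2+\xi_{i-1}^2)^{1/2}$. The $\xi_i$ are independent and identically distributed, so long products of the $q_i$ tend to zero. Iterating the recursion backwards gives the series in (3.7).

For (3.9), we first show that $EZ_k^{9/4}$ is bounded for $k\ge1$. If $b\ge3$, this follows from $Z\le\xi^2\Gamma$ and Lemma 3.2(ii). If $b=2$, combine this bound with $Z\le\xi/(m|\zeta|)$ to get

$$Z^{9/4}\le m^{-3/4}\,\xi^{15/4}|\zeta|^{-3/4}\,\Gamma^{3/2}.$$

Given $\mathcal F_k$, the pair $(\zeta,\zeta')$ is an orthogonal image of $(\sqrt2\,\xi,\eta)$. Its density is therefore at most $Ce^{-(\zeta^2+\zeta'^2)/4}$. Thus $E(\xi^{15/4}|\zeta|^{-3/4}\mid\mathcal F_k)\le C$, and Lemma 3.2(ii) applies again.

By Lemma 3.3, $E|y_{n+j}|^{9/4}$ is bounded too. Hence

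$$\varepsilon^{-2}|R-1|\le C(\xi^2/\nu^2+y^2+Z^2)$$

is bounded in $L^{9/8}$, and so is uniformly integrable. Since $L\le R-1$ and $E\xi^2=1$, (3.9) follows. ❐

We now define the limiting rate. For $b\in\{2,3,\dots,\infty\}$, let $\xi_j,\eta_j$, $j\in\mathbb Z$, be independent, with $b\xi_j^2\sim\chi_b^2$ and $\eta_j\sim N(0,1)$. For $b=\infty$, take $\xi_j=1$. For $m\in[0,\infty]$, set

$$t_j=\frac1{m|\eta_j|+\xi_{j-1}/\xi_j},\qquad \Phi_b(m)=E\big(\xi_0^2t_0^2+2\xi_0t_0y_0\big),\tag{3.11}$$

where $y_0$ is the series in (3.7).

**Theorem 3.7.** Let $n\to\infty$, $b\ge2$ and $b/n\to0$.

(A) Suppose that $b/\sqrt n\to0$, $b\to b_*$ and $m\to m_*\in[0,\infty]$. Then $\lambda^\pm\to\Phi_{b_*}(m_*)-1$. The function $\Phi_{b_*}$ is strictly decreasing, and the equation $\Phi_{b_*}(m)=1$ has exactly one root $m_{b_*}\in(0,\infty)$.

(B) Suppose that $b/\sqrt n\to\infty$ and $\ell\to\ell_*\in[0,\infty]$. If $\ell_*\le\frac32$, then

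$$\lambda^\pm\to\Big(\frac q{1-q}\Big)^2-1,$$

where $q=t/\sqrt{1+t^2}$ and $t\in(0,1]$ is the unique solution of

$$\ell_*=\frac{(1-t)(1-q)}{t^2q}.\tag{3.12}$$

If $\ell_*>\frac32$, then $\limsup\lambda^+\le-\frac1{25}$.

(C) Suppose that $b/\sqrt n\to\tau\in(0,\infty)$. Then $\lambda^\pm\to2+2\sqrt2$ if $m\to0$, and $\lambda^\pm\to-1$ if $m\to\infty$.

*Proof.* Choose runs that nearly attain $\underline\Lambda$ or $\overline\Lambda$, and apply Lemma 3.6. By Lemma 3.4, it suffices to evaluate the right sides of (3.8) and (3.9) for every possible limit. Note that $\ell/m=b/\sqrt n$.

(A) By (3.10), the limit $t_j$ is given by (3.11). From (3.7),

$$\frac{(y_j+\xi_jt_j)^2}{1+t_j^2}=G_j+y_j^2-y_{j+1}^2 .$$

The left side and $G_j$ are nonnegative stationary ergodic sequences. Their averages over $N$ terms differ by a quantity that tends to zero in probability. By the ergodic theorem, they have the same expectation in $[0,\infty]$, namely $\Phi_{b_*}(m_*)$.

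This proves the limit, except for the upper bound when $b_*=2$ and $m_*=0$. That bound is trivial, because $\Phi_2(0)\ge E\xi^4\,E\xi^{-2}=\infty$.

By (3.9), $\Phi_{b_*}(m)$ is finite for $m>0$. Every $t_j$ decreases strictly with $m$, and hence so does $G_0$. Monotone and dominated convergence show that $\Phi_{b_*}$ is continuous on $[0,\infty]$, with $\Phi_{b_*}(\infty)=0$. Finally, $\Phi_{b_*}(0)>1$, since $E\xi^4\,E\xi^{-2}\ge1$ and $y_0>0$. This gives the unique root.

(B) Now $\xi_j=1$, so $t_j\le1$ and $0\le y_j\le1+\sqrt2$. If $\ell_*<\infty$, then (3.10) gives $t_j=1/(1+\ell_*y_j)$. Thus $y_{j+1}=F(y_j)$, where

$$F(y)=\frac{t(y+t)}{\sqrt{1+t^2}},\qquad t=\frac1{1+\ell_*y},\qquad F'(y)=\frac{t^2\,\big(1+t-2\ell_*t-\ell_*t^3\big)}{(1+t^2)^{3/2}}.$$

Let $\ell_*\le\frac32$. On $0<t\le1$ we have $t^2(1+t^2)^{-3/2}\le1/\sqrt8$, and the bracket lies in $[-\frac52,2]$. So $F$ is a contraction of $[0,\infty)$. The sequence $y_j$ is bounded and extends to $j=-\infty$, so it equals the fixed point.

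At the fixed point, $y=qt/(1-q)$. This gives (3.12), whose right side is strictly decreasing in $t$. It also gives

$$G_j=\frac{(y+t)^2}{1+t^2}=\Big(\frac q{1-q}\Big)^2 .$$

Next let $\frac32<\ell_*<\infty$. Then $F(y)\le(y+1)/(1+\ell_*y)\le1$. With $r=\ell_*y$,

$$\ell_*F(y)\ge\frac{r^2+r+1}{\sqrt2\,(1+r)^2}\ge\frac3{4\sqrt2}>\frac12 .$$

Therefore $y_j\le1$ and $t_j\le\frac23$. If $t_j\le\frac25$, then $G_j\le t_j^2+2t_j\le\frac{24}{25}$. If $\frac25\le t_j\le\frac23$, then

$$G_j=t_j^2+\frac{2(1-t_j)}{\ell_*}\le t_j^2+\frac43(1-t_j)\le\frac{24}{25},$$

by convexity and the values at the two endpoints.

Finally, let $\ell_*=\infty$. Then (3.10) gives $t_jy_j=0$, so $G_j=t_j^2\le1$. If $t_{-1}>0$, then $y_0>0$ and hence $t_0=0$. Thus $(G_{-1}+G_0)/2\le\frac12$.

(C) If $m\to0$, then $\ell\to0$ and $t_j=1$. Hence $y_j=1+\sqrt2$, and both $G_j$ and the expression in (3.8) equal $(1+\sqrt2)^2$.

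If $m\to\infty$, the first term of (3.10) is $m$ times a variable converging in law to $|\tau y_j+\eta_j|$. This limit is almost surely positive, since $\eta_j$ is independent of $y_j$. So $t_j=0$, and both expressions vanish. ❐

## 4. Application to the choice of $\mu$ in training

Algorithm 2.1 trains one output unit of a network whose hidden layer is frozen, when the $n$ hidden activations are modelled as standard Gaussian variables. For this model, Section 3 gives the following selection rule.

**Theorem 4.1.** Let Assumption 2.1 hold with exact line search. Let $b=b(n)$ lie in one of the regimes below, and define $\mu_c$ accordingly.

| Batch size | Threshold $\mu_c$ |
|---|---|
| $b=1$ | $(2/\pi)^{3/2}\sqrt n\,\ln n$ |
| $b\ge2$ fixed | $m_b\sqrt n$ |
| $b\to\infty$, $\ b=o(\sqrt n)$ | $m_\infty\sqrt n$ |
| $b/\sqrt n\to\infty$, $\ b=o(n)$ | $(3-\sqrt3)\,n/b$ |

For every $\delta\in(0,1)$, all sufficiently large $n$ and every $x_0\ne x^*$, the following hold almost surely.

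(i) If $2\le\mu\le(1-\delta)\mu_c$, then $\|x_k-x^*\|\to\infty$ exponentially.

(ii) If $\mu\ge(1+\delta)\mu_c$, then $x_k\to x^*$ exponentially.

*Proof.* Suppose that either claim fails for infinitely many $n$. Pass to a subsequence of counterexamples along which $\mu/\mu_c$ converges in $[0,\infty]$. In the first row, this contradicts Theorem 3.5 with $\sigma=0$. In the next two rows, it contradicts Theorem 3.7(A).

In the last row, use Theorem 3.7(B). The limit $(q/(1-q))^2-1$ decreases strictly in $\ell_*$. It vanishes when $q=\frac12$, that is, when $t=1/\sqrt3$. By (3.12), this corresponds to $\ell_*=3-\sqrt3<\frac32$. ❐

The constant $m_\infty$ is determined by one-dimensional Gaussian integrals. With $t=1/(1+m|\eta|)$ and $q=t/\sqrt{1+t^2}$, it is the root of

$$Et^2+\frac{2\,Et\;E(tq)}{1-Eq}=1 .$$

**Corollary 4.2.** Let Assumption 2.1 hold. There are absolute constants $\kappa_0,\kappa_1,\kappa_2>0$ such that, for $2\le b\le\kappa_0n$, Algorithm 2.1 almost surely

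- diverges exponentially if $\mu\le\kappa_1\min\{\sqrt n,n/b\}$;
- converges exponentially if $\mu\ge\kappa_2\min\{\sqrt n,n/b\}$.

For each fixed $\mu\ge2$ and $\sigma\in[0,1)$, there is $\kappa>0$ such that it diverges almost surely whenever $1\le b\le\kappa n$.

*Proof.* We have $\mu/\min\{\sqrt n,n/b\}=\max\{m,\ell\}$. If no such constants existed, there would be counterexamples with $b/n\to0$ and with $\max\{m,\ell\}$ tending to $0$ or to $\infty$. Pass to a subsequence along which $b$ and $b/\sqrt n$ converge, possibly to infinity. One of the three parts of Theorem 3.7 then gives a contradiction.

The last statement follows from the first for $b\ge2$, and from Theorem 3.5 with $\gamma=0$ for $b=1$. ❐

Consider, for example, the values $\mu=2$ and $\sigma=0.1$ used in [1], with one example per iteration. In sufficiently high dimension, the iterates diverge under every strong Wolfe rule, although each direction satisfies (1.3). For this $\sigma$, Theorem 3.5 gives divergence when $\gamma<0.81K$ and convergence when $\gamma>\frac{11}9K$, where $K\approx0.508$.

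**Remark 4.3.** The threshold for $b=1$ cannot be detected in mean square. Take exact line search, any $n\ge3$ and any $\mu\ge2$. Then $\psi_1=0$, so $\zeta_1=\eta_1$.

Restrict $\varrho_1$, $\xi_1$ and the component of $a_0$ orthogonal to $e_0$ to fixed compact sets away from zero. For small $\xi_0$ and $|\eta_1|$, Lemma 2.1 then shows that $\|e_2\|$ is at least a constant multiple of $1/(\xi_0+|\eta_1|)$. The square of this function is not integrable at the origin. Hence $E\|x_2-x^*\|^2=\infty$, even when $x_k\to x^*$ almost surely. The logarithm in Theorem 3.5 comes from the same integral, cut off when a step becomes as long as the error.

## 5. Conclusions

Under exact line search, the parameter $\mu$ has no effect on a fixed objective, yet it decides between convergence and divergence in online training. For noise-free Gaussian linear regression with $\mu\ge2$ and $b=o(n)$, the critical value has order $\sqrt n\ln n$ for $b=1$ and order $\min\{\sqrt n,n/b\}$ for $b\ge2$. We determined its leading constant in the four regimes of Theorem 4.1. For $b=1$, the order is unchanged under every strong Wolfe line search.

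The leading constant for $b\asymp\sqrt n$ remains open. We have also not treated inexact searches with $b\ge2$, the range $1<\mu<2$, non-Gaussian inputs, or the training of hidden weights.
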